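# Sharp eigenvalue estimates for sine transform preconditioned MINRES on all-at-once systems from parabolic equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hon, Fung, Dong and Serra-Capizzano proved that a sine transform preconditioner turns the symmetrized all-at-once matrix of the heat equation into a symmetric orthogonal matrix, up to a term of small norm and a term of low rank. Their rank bound degenerates when the time step is refined, and it does not separate the spectrum from zero. We give sharp estimates for $n$ uniform steps of the $\theta$-method, $\theta\in[1/2,1]$, with time-independent, commuting, symmetric positive definite mass and stiffness matrices of order $m$. Every eigenvalue has modulus between $(8\pi^{-2}\log n+3)^{-1}$ and $1$, and at most $m(1+2\pi^{-2}\log(8n)\log(4/\epsilon))$ have modulus at most $1-\epsilon$. An asymptotic formula for the individual outliers shows that both leading constants are best possible. At a fixed tolerance, the worst-case number of MINRES iterations is of exact order $\log n$. We then remove the logarithm by changing the sine transform. The resulting parameter-free preconditioner gives eigenvalue moduli in $[1/\sqrt2,2]$ and does not require the two matrices to commute. The bounds on the moduli extend, up to constant factors, to backward differentiation formulas of order at most six.

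## 1 Introduction

All-at-once methods collect every time level of a discretized evolution equation in one linear system, which is then solved in parallel. If the system is block Toeplitz with symmetric blocks, reversing its block rows makes it symmetric. The minimal residual method (MINRES) then applies, and its convergence is controlled by eigenvalues [2, 3].

Our model is the heat equation $u_t=\nabla\cdot(a(x)\nabla u)+f$ on $\Omega\times(0,t_{\rm f}]$, with Dirichlet and initial data. Let $M,K\in\mathbb R^{m\times m}$ be the mass and stiffness matrices. Let $Z,Y\in\mathbb R^{n\times n}$ be the lower shift and the anti-identity. Taking $n$ steps of size $\tau$ with the $\theta$-method gives the matrix

$$\mathcal T_H=I_n\otimes A_{(0)}+Z\otimes A_{(1)},\qquad A_{(0)}=M+\theta\tau K,\quad A_{(1)}=-M+(1-\theta)\tau K .$$

Throughout, $M$ and $K$ are symmetric positive definite (SPD), $\tau>0$, and $\theta\in[1/2,1]$. With $\mathcal Y=Y\otimes I_m$, the matrix $\mathcal Y\mathcal T_H$ is symmetric. For commuting $M$ and $K$, Hon, Fung, Dong and Serra-Capizzano [1] introduced the preconditioner

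$$\mathcal P_H=\Big(I_n\otimes(A_{(0)}^2+A_{(1)}^2)+(Z+Z^T)\otimes A_{(0)}A_{(1)}\Big)^{1/2}.$$

Their main theorem provides, for each $\epsilon>0$, an integer $k$ such that for $n>km$

$$\mathcal P_H^{-1}\mathcal Y\mathcal T_H=\mathcal Q+\mathcal E+\mathcal R,\qquad \mathcal Q\text{ symmetric and orthogonal},\quad \|\mathcal E\|\le\epsilon, \tag{1}$$

with $\operatorname{rank}\mathcal R\le km$. Here $k$ is the degree of a polynomial approximating $x^{-1/2}$, and it depends on the conditioning of $\mathcal T_H$. It is independent of $n$ when $\tau$, $M$ and $K$ are fixed. When $\tau=t_{\rm f}/n$, the degree supplied by that argument grows at least linearly in $n$. Moreover, (1) gives no lower bound on the moduli of the outliers.

For commuting $M$ and $K$, we prove the following.

1. For all $n,m,\tau$, the eigenvalues of $\mathcal P_H^{-1}\mathcal Y\mathcal T_H$ satisfy
$$\gamma_n\le|\lambda|\le1,\qquad \gamma_n:=\Big(\frac8{\pi^2}\log n+3\Big)^{-1}.$$
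The number of outliers and the rank in (1) are $O(m\log(8n)\log(4/\epsilon))$, with explicit constants (Theorem 7).
2. In each slowly damped spatial mode, the eigenvalues away from $\pm1$ are asymptotically the hyperbolic tangents of an explicit arithmetic progression (Theorem 10). Hence the leading constants for the gap and the outlier count are optimal, and the rank bound has optimal order (Corollary 11).
3. MINRES needs $O(\log n)$ iterations at a fixed tolerance, uniformly in $m$ and $\tau$, and this order is attained in the worst case (Theorem 12).

Without commutativity, we prove the bounds $\gamma_n/\sqrt2\le|\lambda|\le1$ for the modified preconditioner $\mathcal P_\theta$, which was justified only heuristically in [1]. We also give a preconditioner $\mathcal P_\star$ of the same cost for which $1/\sqrt2\le|\lambda|\le2$ (Theorem 14).

Related work includes clustering results for $\omega$-circulant and multilevel sine transform preconditioners [4, 5], uniform bounds for fractional problems [6, 7], and a uniformly conditioned GMRES formulation of the $\theta$-method [10]. To our knowledge, the outliers of $\mathcal P_H^{-1}\mathcal Y\mathcal T_H$ have not been determined before. Size-independent MINRES rates are already known for absolute value block $\alpha$-circulant preconditioners [8, 9]. These require a suitably small $\alpha$, a transform of condition number about $1/\alpha$, and square roots of complex-shifted spatial matrices. In contrast, $\mathcal P_\star$ uses a real transform of condition number at most $\sqrt2$ and solves with positive combinations of $M$ and $K$.

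Several of our tools come from earlier work. The transform in $\mathcal P_\star$ is the one that Neumüller and Smears [11] used for a Schur complement of the implicit Euler method. Its continuous counterpart underlies the modified Hilbert transformation of Steinbach and Zank [12], and Lemma 13 is a discrete analogue of a norm equivalence of Löscher and Reichelt [13, Lemma 15]. We use the singular value bounds of Beckermann and Townsend [14], which were applied to updates of matrix square roots in [15]. Logarithmic outlier counts also occur for indefinite Toeplitz systems [16] and in the Landau–Widom theorem [17]. The main new ingredient is the exact formula in Proposition 4.

Section 2 collects background material. Section 3 contains the main results, Section 4 treats multistep methods, and Section 5 concludes.

## 2 Preliminaries

We write $\|\cdot\|$ for the spectral norm, $s_1\ge s_2\ge\cdots$ for singular values, $\preceq$ for the Loewner order, and $|A|=(A^TA)^{1/2}$. We use Weyl's inequalities and the operator monotonicity of the square root freely [20].

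### 2.1 Matrix inequalities and MINRES

**Lemma 1** ([14, Theorem 2.1 and Corollary 3.2]). *Let $A$ and $A'$ be symmetric with spectra in $[a,b]$, where $0<a<b$. If $AX+XA'$ has rank at most one, then*
$$s_{k+1}(X)\le4\exp\Big(-\frac{\pi^2k}{\log(4b/a)}\Big)\|X\|.$$

**Lemma 2** (Ostrowski). *Let $A$ be symmetric, and let $P,\widetilde P$ be SPD with $c_1P\preceq\widetilde P\preceq c_2P$ and $c_1>0$. The $j$th smallest eigenvalue modulus of $\widetilde P^{-1}A$ lies between $1/c_2$ and $1/c_1$ times that of $P^{-1}A$.*

*Proof.* We have $\widetilde P^{-1/2}A\widetilde P^{-1/2}=X^T(P^{-1/2}AP^{-1/2})X$, where $X=P^{1/2}\widetilde P^{-1/2}$ has its singular values in $[c_2^{-1/2},c_1^{-1/2}]$. ∎

MINRES is considered in exact arithmetic. Residuals are measured in the norm it minimizes, which is the one induced by the inverse of the preconditioner. The largest relative residual after $k$ steps, over all right-hand sides, equals

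$$\min_{\deg q\le k,\ q(0)=1}\ \max_\lambda|q(\lambda)|, \tag{2}$$

where $\lambda$ ranges over the preconditioned spectrum [18, Section 3.1]. The following consequence is classical.

**Lemma 3.** *Let $0<a<b$ and $d=\lfloor k/2\rfloor$. If the spectrum lies in $[-b,-a]\cup[a,b]$, then (2) is at most $1/\cosh(2d\operatorname{artanh}(a/b))$. Equality holds if the spectrum contains a certain set of $2d+2$ points of these intervals, depending only on $a,b,d$. In particular, a tolerance $\epsilon\in(0,1)$ is reached within $2+(b/a)\operatorname{arcosh}(1/\epsilon)$ steps.*

*Proof.* For the upper bound, evaluate at $\lambda^2$ the degree $d$ Chebyshev polynomial of $[a^2,b^2]$, normalized at zero. For equality, take both square roots of each of its $d+1$ extreme points. Replacing $q$ by its even part does not increase its maximum on this set, and the alternation theorem applies in the variable $\lambda^2$. ∎

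### 2.2 Reduction to one spatial mode

For $\rho\in[-1,1]$, define

$$T_\rho=I-\rho Z,\qquad H_\rho=YT_\rho,\qquad P_\rho=\big((1+\rho^2)I-\rho(Z+Z^T)\big)^{1/2},$$
$$B_\rho=P_\rho^{-1/2}H_\rho P_\rho^{-1/2},\qquad N_\rho=\min\{n,(1-|\rho|)^{-1}\}.$$

The matrices $H_\rho$ and $B_\rho$ are symmetric and invertible. We often omit the subscript.

Choose $U$ with $U^TMU=I$ and $U^TKU=\operatorname{diag}(\nu_i)$, where $0<\nu_1\le\dots\le\nu_m$. Put

$$\mu_i=\tau\nu_i,\qquad \rho_i=\frac{1-(1-\theta)\mu_i}{1+\theta\mu_i}\in(-1,1).$$

Congruence by $I_n\otimes U$, followed by a permutation, takes $\mathcal Y\mathcal T_H$ to $\bigoplus_i(1+\theta\mu_i)H_{\rho_i}$. If $M$ and $K$ commute, a common orthonormal eigenbasis shows that

$$\mathcal P_H^{-1}\mathcal Y\mathcal T_H\ \text{ is orthogonally similar to }\ \bigoplus_{i=1}^mP_{\rho_i}^{-1}H_{\rho_i}. \tag{3}$$

Its eigenvalues are then those of the matrices $B_{\rho_i}$. Conjugation by $\operatorname{diag}((-1)^j)$ shows that

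$$B_{-\rho}\ \text{ is orthogonally similar to }\ (-1)^{n+1}B_\rho. \tag{4}$$

Since $H^2=T^TT$ and $Z^TZ=I-e_ne_n^T$, we have

$$P^2=H^2+vv^T,\qquad v=\rho e_n. \tag{5}$$

Together with $\|T^{-1}\|\le\sum_{j<n}|\rho|^j\le N$, this gives

$$N^{-1}I\preceq|H|\preceq P\preceq2I,\qquad \|P^{-1}H\|\le1,\qquad\|B\|\le1. \tag{6}$$

## 3 Main results

### 3.1 An exact formula

Let $\phi_j=j\pi/(n+1)$, and let $S=\sqrt{2/(n+1)}\,[\sin(k\phi_j)]_{j,k=1}^n$ be the symmetric orthogonal sine matrix. Then $SPS=\operatorname{diag}(p_j)$, where

$$p_j=|1-\rho e^{\mathrm i\phi_j}|=\big((1-\rho)^2+4\rho\sin^2(\phi_j/2)\big)^{1/2}.$$

Put

$$\sigma_j=(-1)^{j+1},\qquad r=\rho^{n+1},\qquad g_j=\rho\sqrt{\frac2{n+1}}\,\frac{\sin\phi_j}{p_j^{3/2}}.$$

The map $\lambda\mapsto\lambda^{-1}-\lambda$ sends both cluster points $\pm1$ to zero. Applying it to $B$ gives an explicit matrix.

**Proposition 4.** *The matrix $W=S(B^{-1}-B)S$ has entries*
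$$W_{jk}=g_jg_k\Big(r\sigma_j\sigma_k+\frac{\sigma_jp_j+\sigma_kp_k}{p_j+p_k}\Big). \tag{7}$$

*Proof.* Let $z=H^{-1}v=\rho(1,\rho,\dots,\rho^{n-1})^T$. By (5),
$$P^2z=Hv+(v^Tz)v=\rho(e_1+re_n),\qquad PH^{-1}=P^{-1}H+P^{-1}vz^T.$$
Adding the second identity to its transpose, we find that $\Delta=H^{-1}-P^{-1}HP^{-1}$ solves
$$P\Delta+\Delta P=P^{-1}vz^T+zv^TP^{-1}.$$
Let $c_j=\rho\sqrt{2/(n+1)}\sin\phi_j$. Then $(Sv)_j=\sigma_jc_j$ and $(Sz)_j=(1+r\sigma_j)c_j/p_j^2$. Hence
$$(S\Delta S)_{jk}=\frac{c_jc_k}{p_j^2p_k^2}\cdot\frac{\sigma_j(1+r\sigma_k)p_j+\sigma_k(1+r\sigma_j)p_k}{p_j+p_k}.$$
Since $B^{-1}-B=P^{1/2}\Delta P^{1/2}$, this proves (7). ∎

### 3.2 Eigenvalue analysis of $\mathcal P_H^{-1}\mathcal Y\mathcal T_H$

The first lemma controls the distance of the spectrum from zero, and the second controls the number of outliers.

**Lemma 5.** *For $0<\rho\le1$,*
$$\|W\|\le\beta_n:=\frac8{\pi^2}(\log n+2)+\frac2\pi.$$

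*Proof.* *Step 1: a nonnegative matrix.* With $g_j$ and $p_j$ held fixed, the norm of (7) is a convex function of $r$. It therefore suffices to bound it for $r=\pm1$. Let $\mathcal I=\{j:\sigma_j=r\}$, and let $\mathcal J$ be its complement. Multiplying the $(j,k)$ entry by $r\sigma_j\sigma_k$ preserves the norm. It produces the symmetric nonnegative matrix with entries
$$2g_jg_k\ \text{ on }\mathcal I\times\mathcal I,\qquad \frac{2g_jg_kp_k}{p_j+p_k}\ \text{ on }\mathcal I\times\mathcal J,\qquad 0\ \text{ on }\mathcal J\times\mathcal J. \tag{8}$$

*Step 2: removing $\rho$.* Set $u_j=p_j/(\sqrt\rho\,\phi_j)$ and $\alpha=\phi_j/2$. Then $u_j\ge\sin\alpha/\alpha$. Also $\cos\alpha\le(\sin\alpha/\alpha)^2$, because $\sin\alpha\tan\alpha\ge4\tan^2(\alpha/2)\ge\alpha^2$. Thus $\sin\phi_j/\phi_j\le\min\{1,u_j^3\}$, and
$$g_j^2=\frac{2\sqrt\rho}{\pi j}\Big(\frac{\sin\phi_j}{\phi_j}\Big)^2u_j^{-3}\le\frac2{\pi j}\min\{u_j,u_j^{-1}\}^2.$$
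Moreover,
$$\frac{p_k}{p_j+p_k}=\frac{ku_k}{ju_j+ku_k}\le\frac k{j+k}\max\{1,u_k/u_j\}.$$
It follows that (8) is bounded entrywise by $\frac4\pi(V+E)$. Here $V$ and $E$ are symmetric, and up to transposition their nonzero entries are
$$V_{jk}=\frac1{\sqrt{jk}}\quad\text{if }j,k\in\mathcal I,\ \text{ or if }j\in\mathcal I,\ k\in\mathcal J,\ k>j,$$
$$E_{jk}=\frac1{\sqrt{jk}}\,\frac k{j+k}\quad\text{if }j\in\mathcal I,\ k\in\mathcal J,\ k<j.$$

*Step 3: the norm of $E$.* Apply the Schur test with weights $j^{-1/2}$. The two kinds of weighted row sums are
$$\sum_{k=j-1,j-3,\dots}\frac1{j+k}\le\frac12,\qquad \sum_{j=k+1,k+3,\dots}\frac k{j(j+k)}\le\frac12\int_k^\infty\frac{k\,dx}{x^2}=\frac12.$$
The first sum has at most $j/2$ terms, and the second estimate uses convexity. Hence $\|E\|\le1/2$.

*Step 4: the norm of $V$.* Let $a_j$ and $b_j$ be the sums of $1/i$ over the indices $i\le j$ in $\mathcal I$ and in $\mathcal J$, respectively. Then $|a_j-b_j|\le1$, and $\ell:=a_n+b_n+1\le\log n+2$.

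Assign to $j\in\mathcal I$ the interval $[a_{j-1},a_j]$, and to $k\in\mathcal J$ the interval $[\ell-1-b_k,\ell-1-b_{k-1}]$. These intervals lie in $[0,\ell]$ and do not overlap. The interval of index $i$ has length $1/i$.

If $V_{jk}\ne0$, then $x+y\le\ell$ for all $x,y$ in the two corresponding intervals. Indeed, $2a_n\le\ell$, and $a_j\le b_{k-1}+1$ for $j<k$. So $V$ is bounded entrywise by the compression, to the normalized indicators of the intervals, of
$$u\mapsto\int_0^{\ell-x}u(y)\,dy\qquad\text{on }L^2(0,\ell).$$
This is a reflected Volterra operator, whose norm is $2\ell/\pi$. Therefore $\|W\|\le\frac4\pi\big(\frac{2\ell}\pi+\frac12\big)\le\beta_n$. ∎

**Lemma 6.** *Let $|\rho|\le1$ and $0<\epsilon<1$.*

(i) *At most $1+2\pi^{-2}\log(8N)\log(4/\epsilon)$ eigenvalues of $B$ satisfy $|\lambda|\le1-\epsilon$.*

(ii) *We have $P^{-1}H=\operatorname{sign}(H)+E+R$, with $\|E\|\le\epsilon$ and $\operatorname{rank}R\le\lceil\pi^{-2}\log(8N)\log(8/\epsilon)\rceil$.*

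*Proof.* (i) Suppose there are $q\ge1$ such eigenvalues. Collect them in a diagonal matrix $\Lambda$, let the columns of $V$ be corresponding orthonormal eigenvectors, and put $G=V^TPV$. By (5), $P-BPB=P^{-1/2}vv^TP^{-1/2}$. Hence $G-\Lambda G\Lambda$ has rank at most one. For $A=(I+\Lambda)(I-\Lambda)^{-1}$ we have
$$AG+GA=2(I-\Lambda)^{-1}(G-\Lambda G\Lambda)(I-\Lambda)^{-1}.$$
The spectrum of $A$ lies in $[\epsilon/(2-\epsilon),(2-\epsilon)/\epsilon]$. By (6), that of $G$ lies in $[1/N,2]$. Lemma 1 gives
$$\frac1{2N}\le\frac{s_q(G)}{s_1(G)}\le4\exp\Big(-\frac{\pi^2(q-1)}{2\log(4/\epsilon)}\Big),$$
which is the claim.

(ii) The matrix $X=I-P^{-1}|H|$ satisfies $\|X\|\le2$ and $PX+X|H|=P^{-1}vv^T$. By (6) and Lemma 1, $s_{k+1}(X)\le8\exp(-\pi^2k/\log(8N))$. Truncate the singular value decomposition of $X$ and use $P^{-1}H=(I-X)\operatorname{sign}(H)$. ∎

**Theorem 7.** *Suppose $M$ and $K$ commute. The following hold for all $n,m\ge1$, $\tau>0$, $\theta\in[1/2,1]$ and $0<\epsilon<1$.*

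(i) *Every eigenvalue of $\mathcal P_H^{-1}\mathcal Y\mathcal T_H$ satisfies*
$$\Big(\frac8{\pi^2}\log n+3\Big)^{-1}\le|\lambda|\le1.$$

(ii) *The number of eigenvalues with $|\lambda|\le1-\epsilon$ is at most*
$$m\Big(1+\frac2{\pi^2}\log(8n)\log\frac4\epsilon\Big).$$

(iii) *The decomposition (1) holds with*
$$\operatorname{rank}\mathcal R\le m\Big\lceil\frac1{\pi^2}\log(8n)\log\frac8\epsilon\Big\rceil.$$

*In (ii) and (iii), $n$ may be replaced by $\max_iN_{\rho_i}$.*

*Proof.* Parts (ii) and (iii) follow from (3) and Lemma 6. For (i), by (3) and (4) it suffices to consider $B_\rho$ with $\rho\in[0,1]$. The upper bound is in (6), and $B_0=Y$. For $\rho>0$, Lemma 5 gives $|\lambda|^{-1}\le\beta_n+|\lambda|$. If $|\lambda|<\beta_n^{-1}$, this yields $|\lambda|^{-1}\le\beta_n+\beta_n^{-1}$, and otherwise that bound is trivial. Finally, $\beta_n\ge\beta_1\in(2.25,2.26)$, so $\beta_n+\beta_n^{-1}<8\pi^{-2}\log n+3$. ∎

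When $\tau$, $M$ and $K$ are fixed, $\max_iN_{\rho_i}$ is bounded in $n$. Part (iii) then recovers the $n$-independent rank in [1]. The proof uses only $|\rho_i|\le1$, so Theorem 7 also holds for $\theta<1/2$ under the stability condition $(1-2\theta)\tau\nu_m\le2$.

### 3.3 Asymptotics of the outliers

Put $L=\log N$. We compare $W$ with an integral operator in the logarithm of the frequency. In this subsection, $C$ denotes absolute constants. For self-adjoint operators, $\mathcal A\approx\mathcal B$ means that $\mathcal A-\mathcal B$ is the sum of an operator of rank at most $C$ and one of Hilbert–Schmidt norm at most $C$. By symmetrizing, both summands can be taken self-adjoint.

We work in $L^2(\{\pm1\}\times\mathbb R)$ and write points as $\xi=(\sigma,x)$ and $\eta=(\sigma',y)$. Let $J=[-L,0]$, and let $\chi$ be the indicator of $\{\pm1\}\times J$. Suppressing the dependence on the signs, put

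$$w(x,y)=r\sigma\sigma'+\frac{\sigma+\sigma'}2+\frac{\sigma-\sigma'}2\tanh\frac{x-y}2.$$

For $\sigma=\sigma_j$ and $\sigma'=\sigma_k$, the bracket in (7) equals $w(\log p_j,\log p_k)$. Let $\mathcal W_0$ be the operator with kernel $\pi^{-1}\chi(\xi)\chi(\eta)w(x,y)$.

**Lemma 8.** *Let $0<\rho\le1$ and $L\ge1$. There is an operator $\mathcal W$, unitarily equivalent to $W\oplus0$, such that $\|\mathcal W-\mathcal W_0\|\le C\sqrt L$ and $\mathcal W\approx\mathcal W_0$.*

*Proof.* The sets $I_j=\{\sigma_j\}\times[\log\phi_j,\log\phi_{j+2})$, $1\le j\le n$, are disjoint and have lengths $|I_j|=\log(1+2/j)$. On $I_j$ define
$$h=g_j(\pi/|I_j|)^{1/2},\qquad X=\log p_j.$$
Elsewhere put $h=0$ and $X=x$. Let $\mathcal W$ have the kernel $\pi^{-1}h(\xi)h(\eta)w(X(\xi),X(\eta))$. It acts as $W$ on the normalized indicators of the sets $I_j$, and it vanishes on their orthogonal complement.

Let $\bar x$ be an endpoint of $J$ nearest to $x$, and put $d(x)=|x-\bar x|$. We claim that
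$$|h-\chi|\le Ce^{-d}\ \text{ and }\ |X-\bar x|\le C+d\ \text{ everywhere},\qquad |X-x|\le Ce^{-d}\ \text{ for }x\in J. \tag{9}$$
Since $L\ge1$, we have $\rho>1/2$, so $p_j$ is comparable to $1-\rho+\phi_j$. On $I_j$ we have $\phi_j\le e^x\le3\phi_j$ and
$$h^2=\frac{2/j}{\log(1+2/j)}\cdot\frac{\rho^2\phi_j\sin^2\phi_j}{p_j^3}.$$
For a point of $I_j$ there are three cases.

- If $x\in J$, then $1/j$ and $(1-\rho)/\phi_j$ are at most $C/(N\phi_j)\le Ce^{-(x+L)}$, and $\phi_j\le e^x$. All three quantities, and also $1-\rho$, are $O(e^{-d})$. Therefore $p_j/\phi_j$, which is bounded below, and $h$ are both $1+O(e^{-d})$.
- If $x>0$, then $d\le\log(2\pi)$, and $h$ and $X$ are bounded.
- If $x<-L$, then $1/n<\phi_j<1/N$, which forces $N=(1-\rho)^{-1}$. Hence $p_j$ is comparable to $1/N$, and $h^2\le C(N\phi_j)^3\le Ce^{-3d}$.

A point with $x\in J$ that lies in no $I_j$ has $x<\log\phi_2$, so $d\le\log(2\pi)$. At all remaining points, $h=\chi=0$ and $X=x$. This proves (9).

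With $f=h-\chi$, the kernel of $\pi(\mathcal W-\mathcal W_0)$ is the sum of
$$f(\xi)h(\eta)\,w(X(\xi),X(\eta)),\qquad \chi(\xi)f(\eta)\,w(X(\xi),X(\eta)),$$
$$\chi(\xi)\chi(\eta)\big[w(X(\xi),X(\eta))-w(x,y)\big].$$
By (9) and the mean value theorem, the third kernel is at most $Ce^{-|x-y|}(e^{-d(x)}+e^{-d(y)})$ in modulus. Its $L^2$ norm is thus $O(1)$. The first two have $L^2$ norm $O(\sqrt L)$, because $|w|\le2$ and $\|f\|_{L^2}\le C$. This proves the norm bound.

In the first kernel, replace $X(\xi)$ by $\bar x$. The result has rank at most four, since $(\sigma,\bar x)$ takes four values. For real $a\le b$,
$$|w(a,y)-w(b,y)|\le2e^{-\operatorname{dist}(y,[a,b])}.$$
By (9), $h$ and $X-y$ are bounded over $J$, and $h^2$ has integral $O(1)$ outside $J$. Hence
$$\int h(\eta)^2\,|w(a,X(\eta))-w(b,X(\eta))|^2\,d\eta\le C(1+b-a).$$
The error of the replacement therefore has squared $L^2$ norm at most $C\int e^{-2d}(1+d)\,dx\le C$. The second kernel is treated in the same way, with the variables exchanged and $\chi$ in place of $h$. ∎

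With $\operatorname{arccot}$ taking values in $(0,\pi)$, define
$$t_k=\frac{\pi}{2L}\,(k\pi+\operatorname{arccot}r)\quad(k\in\mathbb Z),\qquad \Phi(t)=\coth t-\tanh t=\frac2{\sinh2t}.$$

**Lemma 9.** *For $L\ge1$ there are compact self-adjoint operators $\mathcal W_1$ and $\mathcal W_2$ with the following properties.*

(i) *We have $\|\mathcal W_0-\mathcal W_1\|\le C\sqrt L$. The nonzero eigenvalues of $\mathcal W_1$ are $1/t_k$, $k\in\mathbb Z$, and they are simple.*

(ii) *We have $\mathcal W_0\approx\mathcal W_2$. The nonzero eigenvalues of $\mathcal W_2$ are $\pm\Phi\big((2k+1)\pi^2/(2L)\big)$, $k\ge0$, each of multiplicity two.*

*Proof.* Put $\varepsilon(u)=\tanh(u/2)-\operatorname{sign}u$, so that $|\varepsilon(u)|\le2e^{-|u|}$.

(i) Define $\mathcal W_1$ by replacing $\tanh((x-y)/2)$ with $\operatorname{sign}(x-y)$. The change has Hilbert–Schmidt norm $O(\sqrt L)$. With $a_\pm=\int_Ju_\pm$, the equations for an eigenvalue $\omega\ne0$ are
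$$\pi\omega u_+(x)=(1+r)a_+-ra_-+\int_J\operatorname{sign}(x-y)\,u_-(y)\,dy,$$
$$\pi\omega u_-(x)=(r-1)a_--ra_+-\int_J\operatorname{sign}(x-y)\,u_+(y)\,dy.$$
Put $\zeta=2/(\pi\omega)$. Differentiation and evaluation at the endpoints give
$$u_+'=\zeta u_-,\quad u_-'=-\zeta u_+,\qquad u_+(0)=-u_-(0),\quad(1-r)u_+(-L)=(1+r)u_-(-L).$$
Conversely, these conditions imply the integral equations. Indeed, the differences of the two sides then form a constant pair satisfying both boundary conditions, and such a pair is zero.

The differential equations and the condition at $0$ force $u_\pm=\pm\cos\zeta x-\sin\zeta x$, up to a common factor. The condition at $-L$ becomes $\cot\zeta L=r$. Thus $\omega=1/t_k$ for some $k$.

(ii) Dropping the terms of $w$ that do not depend on $x$ and $y$ changes $\mathcal W_0$ by rank at most two. Next replace $\tanh(u/2)$, where $u=x-y$, by
$$c(u)=\operatorname{sign}u+\sum_{j\in\mathbb Z}(-1)^j\varepsilon(u+jL).$$
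The change is at most $Ce^{|x-y|-L}$, which has bounded norm in $L^2(J\times J)$. The resulting operator is
$$\mathcal W_2=\begin{pmatrix}0&\mathcal C\\\mathcal C^*&0\end{pmatrix},$$
where $\mathcal C$ has the kernel $\pi^{-1}c(x-y)$ on $J$.

Since $c(u-L)=-c(u)$ for $0<u<L$, the operator $\mathcal C$ is diagonal in the orthogonal basis $e^{\mathrm i\zeta x}$, where $\zeta=(2k+1)\pi/L$ and $k\in\mathbb Z$. An integration by parts shows that its eigenvalues are
$$\frac1\pi\Big(\frac2{\mathrm i\zeta}+\int_{\mathbb R}\varepsilon(u)e^{-\mathrm i\zeta u}du\Big)=\frac1{\pi\mathrm i\zeta}\int_{\mathbb R}\frac{e^{-\mathrm i\zeta u}\,du}{2\cosh^2(u/2)}=\frac2{\mathrm i\sinh\pi\zeta}.$$
The nonzero eigenvalues of $\mathcal W_2$ are plus and minus their moduli. ∎

Label the eigenvalues of $B_\rho$ so that $\cdots\le\lambda_{-2}\le\lambda_{-1}<0<\lambda_0\le\lambda_1\le\cdots$.

**Theorem 10.** *For each $A>0$ there are constants $C_A$ and $L_A$ with the following property. If $|\rho|\le1$ and $L=\log N_\rho\ge L_A$, then for all $|k|\le AL$,*
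$$\lambda_k=\tanh\Big(\frac{\pi\,(k\pi+\operatorname{arccot}\rho^{\,n+1})}{2L}\,(1+\delta_k)\Big),\qquad|\delta_k|\le C_AL^{-1/4}.$$

*Proof.* By (4) and $\operatorname{arccot}(-r)=\pi-\operatorname{arccot}r$, we may assume $\rho>0$. We treat $k\ge0$. Negative indices follow by applying the same argument to $-W$.

Let $\omega_0\ge\omega_1\ge\cdots$ be the positive eigenvalues of $W$, continued by zeros. Whenever $\omega_k>0$, the eigenvalue $\lambda_k$ exists and $\omega_k=\Phi(\operatorname{artanh}\lambda_k)$. Since $t\Phi(t)$ is decreasing,
$$|\log(t'/t)|\le|\log(\Phi(t')/\Phi(t))|\qquad(t,t'>0). \tag{10}$$

First let $k\le L^{1/4}$, so that $t_k=O(L^{-3/4})$. Lemmas 8 and 9(i) give
$$\omega_k=t_k^{-1}+O(\sqrt L)=\Phi(t_k)\big(1+O(L^{-1/4})\big),$$
and (10) proves the claim.

Now let $L^{1/4}<k\le AL$, and put $q=\lceil kL^{-1/4}\rceil$. An operator of Hilbert–Schmidt norm $C$ is within $C/\sqrt q$, in operator norm, of one of rank at most $q$. By Lemmas 8 and 9(ii) and Weyl's inequalities, there is an absolute integer $C$ with
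$$\Phi(t_{k+q+C})-\frac C{\sqrt q}\le\omega_k\le\Phi(t_{k-q-C})+\frac C{\sqrt q}.$$
Here $t_{k\pm(q+C)}=t_k(1+O(L^{-1/4}))$. Both values of $\Phi$ are at least $c_AL/k$, with $c_A>0$ depending only on $A$. The additive errors therefore have relative size $O_A(k/(L\sqrt q))=O_A(L^{-3/8})$. Applying (10) finishes the proof. ∎

**Corollary 11.** *Fix commuting $M$ and $K$, together with $\theta$ and $t_{\rm f}$. Let $\tau=t_{\rm f}/n$ and $n\to\infty$. Then $\mathcal A=\mathcal P_H^{-1}\mathcal Y\mathcal T_H$ has the following properties.*

(i) *Its smallest eigenvalue modulus is asymptotic to $\dfrac{\pi\operatorname{arccot}(e^{-t_{\rm f}\nu_1})}{2\log n}$.*

(ii) *For fixed $-1<a<b<1$, the number of its eigenvalues in $[a,b]$ is asymptotic to*
$$\frac{2m\log n}{\pi^2}\int_a^b\frac{dx}{1-x^2}.$$

(iii) *For fixed $0<\epsilon\le1/16$, every decomposition (1) has*
$$\operatorname{rank}\mathcal R\ge\Big(\frac1{8\pi^2}-o(1)\Big)\,m\log n\,\log\frac1\epsilon.$$

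*Proof.* We have $\log N_{\rho_i}=\log n+O(1)$ and $\rho_i^{\,n+1}\to e^{-t_{\rm f}\nu_i}$. So (i) and (ii) follow from (3) and Theorem 10.

For (iii), put $k=\operatorname{rank}\mathcal R$. Recall that $\|\mathcal A\|\le1$, and write
$$\mathcal A^2-I=\mathcal A(\mathcal A-\mathcal Q)+(\mathcal A-\mathcal Q)\mathcal Q.$$
All singular values of this matrix are at most $2$, and all but $2k$ of them are at most $2\epsilon$.

Let $q$ be the number of eigenvalues of $\mathcal A$ with $|\lambda|\le\tanh(\frac14\log\frac1\epsilon)$. Each of them satisfies $1-\lambda^2\ge\sqrt\epsilon$, and (ii) gives $q\sim\pi^{-2}m\log n\log(1/\epsilon)$. If $q\ge2k$, Weyl's product inequality between eigenvalues and singular values yields
$$\epsilon^{q/2}\le2^q\epsilon^{q-2k}\le\epsilon^{3q/4-2k}.$$
Hence $k\ge q/8$. This also holds if $q<2k$. ∎

Taking $t_{\rm f}\nu_1$ small in (i) shows that the constant $8/\pi^2$ in Theorem 7(i) cannot be decreased. By (ii), the number of eigenvalues with $|\lambda|\le1-\epsilon$ is asymptotic to $2\pi^{-2}m\log n\,\log((2-\epsilon)/\epsilon)$. Taking $\epsilon$ small shows that the constant $2/\pi^2$ in Theorem 7(ii) cannot be decreased either.

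### 3.4 Convergence of MINRES

Fix $\theta\in[1/2,1]$ and $0<\epsilon<1$. Let $k_n(\epsilon)$ be the least $k$ such that MINRES with $\mathcal P_H$ reaches relative residual $\epsilon$ within $k$ steps for every $m$, every commuting pair $M,K$, every $\tau$ and every right-hand side.

**Theorem 12.** *We have*
$$\Big(\frac4{\pi^2}-o(1)\Big)\log n\;\operatorname{arcosh}\frac1\epsilon\ \le\ k_n(\epsilon)\ \le\ 2+\Big(\frac8{\pi^2}\log n+3\Big)\operatorname{arcosh}\frac1\epsilon .$$
*The upper bound holds for all $n$, and $o(1)$ refers to $n\to\infty$. For the Crank–Nicolson method, along even $n$,*
$$k_n(\epsilon)\sim\frac8{\pi^2}\log n\;\operatorname{arcosh}\frac1\epsilon.$$
*Moreover, in the setting of Corollary 11, the worst relative residual after any fixed number of steps tends to $1$.*

*Proof.* The upper bound follows from Theorem 7(i) and Lemma 3.

For the lower bound, put $\rho_*=1-(\log n)/n$. Then $\rho_*^{\,n+1}\to0$ and $\log N_{\rho_*}\sim\log n$. By Theorem 10,
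$$a:=\max\{\lambda_0(\rho_*),-\lambda_{-1}(\rho_*)\}\sim\frac{\pi^2}{4\log n}.$$
The matrix $B_\rho$ is invertible and depends continuously on $\rho$, so $\lambda_0$ and $\lambda_{-1}$ are continuous. At $\rho=0$ they equal $1$ and $-1$. With $b=1-1/n$, every point of $[-b,-a]\cup[a,b]$ is therefore an eigenvalue of $B_\rho$ for some $\rho\in(0,1)$.

Each such $\rho$ arises from $\mu=(1-\rho)/(1-\theta+\theta\rho)>0$. Taking $M=I$ and a suitable diagonal $K$, we can place the finite set of Lemma 3 in the spectrum. Further eigenvalues cannot decrease (2). Hence
$$k_n(\epsilon)\operatorname{artanh}(a/b)\ge\operatorname{arcosh}(1/\epsilon),$$
which is the lower bound.

For $\theta=1/2$, every $\rho\in(-1,1)$ arises from some $\mu>0$. If $n$ is even, (4) shows that $-\lambda_0(\rho)$ is an eigenvalue of $B_{-\rho}$. The same argument then applies with $\rho_*=1-n^{-2}$ and $a=\lambda_0(\rho_*)\sim\pi^2/(8\log n)$.

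Finally, fix $k$ in the setting of Corollary 11. The minimizing polynomials in (2) are bounded by $1$ on spectra that become dense in $[-1,1]$. By interpolation at $k+1$ separated eigenvalues, their coefficients remain bounded. Their values at the eigenvalue nearest to zero therefore tend to $1$. ∎

**Remark.** The experiments in [1] are consistent with slow growth in $n$. On the finest three-dimensional grid, with backward Euler and $\mathcal P_H$, they report 13, 17, 19 and 21 iterations for $n=8,16,32,64$.

### 3.5 Modified preconditioners

In this subsection $M$ and $K$ need not commute. For $0<\phi<\pi$, define the SPD matrix
$$G(\phi)=|1-e^{\mathrm i\phi}|\,M+\tau\,|\theta+(1-\theta)e^{\mathrm i\phi}|\,K.$$
The modified preconditioner of [1] is given by
$$\mathcal P_\theta^{-1}=(S\otimes I_m)\operatorname{blkdiag}\big(G(\phi_j)^{-1}\big)(S\otimes I_m).$$
The columns of $S$ vanish at both ends of the time interval, while the evolution problem has a condition only at the initial time. We therefore use the quarter-wave transform of [11],
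$$\psi_j=\frac{(2j-1)\pi}{2n},\qquad F=\sqrt{\frac2n}\,\big[\sin(k\psi_j)\big]_{k,j=1}^n,$$
and define
$$\mathcal P_\star^{-1}=(F\otimes I_m)\operatorname{blkdiag}\big(G(\psi_j)^{-1}\big)(F^T\otimes I_m).$$
It is applied in three steps.

1. Multiply by $F^T\otimes I_m$.
2. Solve $n$ independent SPD systems with the matrices $G(\psi_j)$.
3. Multiply by $F\otimes I_m$.

Steps 1 and 3 are fast sine transforms and cost $O(mn\log n)$ operations.

**Lemma 13.** *For $|\rho|<1$, let $\Gamma=\operatorname{diag}(|1-\rho e^{\mathrm i\psi_j}|)$ and $P_\star=F^{-T}\Gamma F^{-1}$. Then $\frac12|H|\preceq P_\star\preceq|H|$.*

*Proof.* Let $D=\operatorname{diag}(1,\dots,1,\frac12)$. Discrete orthogonality gives $F^TDF=I$; see [11, (4.2)–(4.3)]. The addition formula and $\cos n\psi_j=0$ give
$$(Z+Z^T)F=2DF\operatorname{diag}(\cos\psi_j).$$
Hence $Q=(1+\rho^2)D-\rho(Z+Z^T)$ satisfies $F^TQF=\Gamma^2$. Since $D^{-1}=FF^T$, it follows that $Q=P_\star D^{-1}P_\star$. Therefore
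$$P_\star^2\preceq Q\preceq2P_\star^2.$$

On the other hand, $H^2=Q+\frac12(1-\rho^2)e_ne_n^T$. Every vector $u$ satisfies $u_n=\sum_j\rho^{n-j}(Tu)_j$, so the Cauchy–Schwarz inequality gives $(1-\rho^2)u_n^2\le\|Tu\|^2$. Thus
$$\tfrac12H^2\preceq Q\preceq H^2.$$
Combining the two displays gives $\frac14H^2\preceq P_\star^2\preceq H^2$. Now take square roots. ∎

**Theorem 14.** *For all SPD matrices $M,K$, all $n\ge1$, $\tau>0$ and $\theta\in[1/2,1]$:*

(i) *the eigenvalues of $\mathcal P_\theta^{-1}\mathcal Y\mathcal T_H$ satisfy $\gamma_n/\sqrt2\le|\lambda|\le1$;*

(ii) *the eigenvalues of $\mathcal P_\star^{-1}\mathcal Y\mathcal T_H$ satisfy $1/\sqrt2\le|\lambda|\le2$.*

*In particular, MINRES with $\mathcal P_\star$ reaches a tolerance $\epsilon\in(0,1)$ within $2+2\sqrt2\operatorname{arcosh}(1/\epsilon)$ steps.*

*If each block $G$ is replaced by an SPD matrix between $c_1G$ and $c_2G$, the lower eigenvalue bounds are divided by $c_2$ and the upper bounds by $c_1$.*

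*Proof.* Apply the congruence of Section 2.2 and consider one mode $(\mu,\rho)$. Put $a=1-e^{\mathrm i\phi}$ and $b=\mu(\theta+(1-\theta)e^{\mathrm i\phi})$. Then $G(\phi)$ becomes $|a|+|b|$, while $a+b=(1+\theta\mu)(1-\rho e^{\mathrm i\phi})$. Since
$$\operatorname{Re}(a\bar b)=\mu(2\theta-1)(1-\cos\phi)\ge0,$$
we have $|a+b|\le|a|+|b|\le\sqrt2\,|a+b|$.

After division by $1+\theta\mu$, the block of $\mathcal P_\theta$ therefore lies between $P_\rho$ and $\sqrt2P_\rho$. The proof of Theorem 7 bounds the eigenvalue moduli of $B_\rho$ by $\gamma_n$ and $1$, so Lemma 2 gives (i).

Likewise, the block of $\mathcal P_\star$ lies between $P_\star$ and $\sqrt2P_\star$. By Lemma 13, it lies between $\frac12|H|$ and $\sqrt2|H|$. Since $|H|^{-1}H$ has only the eigenvalues $\pm1$, Lemma 2 gives (ii). The remaining statements follow from Lemmas 3 and 2. ∎

The last statement covers spectrally equivalent multigrid cycles. It also covers the replacement of a variable coefficient by a constant one. Suppose $a_{\min}K_1\preceq K\preceq a_{\max}K_1$, where $K_1$ is the stiffness matrix of the Laplacian. Building $\mathcal P_\star$ from $a_{\max}K_1$ corresponds to $c_1=1$ and $c_2=a_{\max}/a_{\min}$.

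## 4 Extension to multistep methods

The backward differentiation formula of order $l$ leads to
$$\widehat{\mathcal T}=\delta(Z)\otimes M+\tau I_n\otimes K,\qquad\delta(z)=\sum_{j=1}^l\frac{(1-z)^j}j,$$
with the starting values moved to the right-hand side. For commuting $M$ and $K$, the preconditioner of [1, Section 4] is
$$\widehat{\mathcal P}=(S\otimes I_m)\operatorname{blkdiag}\big((G_j^*G_j)^{1/2}\big)(S\otimes I_m),\qquad G_j=\delta(e^{\mathrm i\phi_j})M+\tau K.$$

We use two classical stability properties, valid for $l\le6$ [19]. First, $\delta(z)/(1-z)$ has no zeros in the closed unit disc. Second, there is $\alpha_l>0$ such that $|\arg\delta(z)|\le\pi-\alpha_l$ for $|z|\le1$, $z\ne1$.

**Theorem 15.** *Let $1\le l\le6$, and form $\mathcal T_H$, $\mathcal P_H$ and $\mathcal P_\star$ with $\theta=1$. There is a constant $C_l$, depending only on $l$, such that the following hold.*

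(i) *For all SPD matrices $M,K$, the eigenvalues of $\mathcal P_\star^{-1}\mathcal Y\widehat{\mathcal T}$ satisfy $C_l^{-1}\le|\lambda|\le C_l$.*

(ii) *If $M$ and $K$ commute, the ordered eigenvalue moduli of $\widehat{\mathcal P}^{-1}\mathcal Y\widehat{\mathcal T}$ and $\mathcal P_H^{-1}\mathcal Y\mathcal T_H$ agree within a factor $C_l$. In particular, the former lie in $[\gamma_n/C_l,\,C_l]$. In the setting of Corollary 11, the smallest has exact order $1/\log n$.*

*Proof.* All constants below depend only on $l$. Consider one mode $\mu>0$, so that $\rho=1/(1+\mu)$. By the two stability properties, $|\delta(z)+\mu|$ and $|1-z+\mu|$ are both comparable to $|1-z|+\mu$ on the closed disc. Thus
$$R(z)=\frac{\delta(z)+\mu}{1-z+\mu}$$
and $1/R$ are analytic there, and bounded uniformly in $\mu$. By von Neumann's inequality, $\|R(Z)^{\pm1}\|\le C$. After division by $1+\mu$, the block of $\mathcal Y\widehat{\mathcal T}$ is the symmetric matrix $\widehat H=HR(Z)$.

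(i) The norm $\|\widehat Hu\|=\|R(Z)Tu\|$ is comparable to $\|Hu\|$. Hence $C^{-1}|H|\preceq|\widehat H|\preceq C|H|$. By the proof of Theorem 14, the scaled block of $\mathcal P_\star$ is spectrally equivalent to $|H|$, and so to $|\widehat H|$. Lemma 2 gives the claim.

(ii) Write $R^{\pm1}=1+(1-\rho z)h_\pm$, where
$$h_+(z)=\frac{(1+\mu)\,(\delta(z)-1+z)}{(1-z+\mu)^2},\qquad h_-=-h_+/R.$$
Both functions are uniformly bounded on the disc, because $|\delta(z)-1+z|\le C|1-z|^2$ and $(1+\mu)|1-z|\le2(|1-z|+\mu)$. By (6),
$$\|PR(Z)^{\pm1}P^{-1}\|\le1+\|P\|\,\|h_\pm(Z)\|\,\|TP^{-1}\|\le C.$$
Apply the three lines theorem to $s\mapsto P^sR(Z)^{\pm1}P^{-s}$ on $0\le\operatorname{Re}s\le1$. It gives $\|P^{1/2}R(Z)^{\pm1}P^{-1/2}\|\le C$. Therefore the singular values of
$$P^{-1/2}\widehat HP^{-1/2}=B\,\big(P^{1/2}R(Z)P^{-1/2}\big)$$
agree with those of $B$ within a constant factor.

The scaled block of $\widehat{\mathcal P}$ is $S\operatorname{diag}(|R(e^{\mathrm i\phi_j})|\,p_j)S$, which is spectrally equivalent to $P$. Lemma 2 now gives the comparison in each mode, and hence for the union of the spectra. Theorem 7 and Corollary 11 give the last two assertions. ∎

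## 5 Conclusion

For commuting SPD mass and stiffness matrices and $\theta\in[1/2,1]$, we have replaced the qualitative decomposition of [1] by bounds that hold on every mesh, and we have found the asymptotic positions of the outliers. Under time step refinement, the outliers have density $2\pi^{-2}m\log n/(1-\lambda^2)$ and approach zero at the rate $1/\log n$. The worst-case iteration count with $\mathcal P_H$ is accordingly logarithmic in $n$. With the quarter-wave sine transform, it is bounded independently of $n$, $m$ and $\tau$, and commutativity is not needed.

The analysis assumes uniform time steps and time-independent coefficients, which make the flipped matrix symmetric. The lower bounds for MINRES concern worst-case right-hand sides, and we have not carried out numerical experiments. We do not know the optimal error term in Theorem 10, or the exact leading constant in Theorem 12 for $\theta>1/2$.
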